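# The iteration complexity of inertial extragradient methods on the random Harker–Pang problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Harker–Pang problem is a standard test for extragradient methods. Its operator is the random $N\times N$ matrix $M=RR^\top+S+D$, with $S$ skew-symmetric and $D$ diagonal. Adegoke, Jolaoso and Oduwole use it to compare their double inertial method GAME with its special cases. Bounds based on strong monotonicity give at best order $N$ iterations per digit of accuracy. We determine the true order. The skew-symmetric part opens a spectral gap of order $N^{1/3}$, and the rescaled spectrum has the limiting boundary $x^4y^2=4x^3-1$. Near an interior solution, GAME with fixed parameters and stepsizes of order $1/\|M\|$ needs order $N^{2/3}$ iterations per digit. Tuning the inertia to the dimension lowers this to $N^{1/3}$, and no Krylov method has a better exponent. For constant stepsizes we also find the leading constants and the threshold at which inertia makes the method unstable.

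## 1. Introduction

Tseng's extragradient method [23] solves a monotone variational inequality with one projection and two operator evaluations per iteration. It has been combined with self-adaptive stepsizes [19] and with relaxation and two inertial steps [25], and adaptive rules remain an active subject [21, 22]. Adegoke, Jolaoso and Oduwole [1] use these devices in their general adaptive accelerated method (GAME), which they apply to extreme learning machines.

Such methods are routinely compared on a random affine problem that goes back to Harker and Pang [16]. Experiment 4.1 of [1] runs five variants of GAME on it in dimensions $N=10,20,30,50$. The iteration counts grow with $N$, and they differ considerably between the variants. This raises a question: *how does the number of iterations grow with the dimension, and can inertia change the exponent?*

Worst-case theory does not answer it. The Lipschitz constant $L$ of the test operator is of order $N$, while its modulus of strong monotonicity $\kappa$ stays bounded. The usual bound of $L/\kappa$ iterations per digit is therefore at least of order $N$. Methods that treat the symmetric and skew parts separately [10] give, after restarting, a bound of order at least $N^{1/2}$. Spectral analyses [2, 3, 20] need the location of the eigenvalues as an input, and the average-case theory of [12] concerns bilinear games and normal matrices. To our knowledge, the part of the spectrum that governs the present problem has not been located.

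In this paper we locate it and show that the answer is $N^{2/3}$ for fixed inertia and $N^{1/3}$ for tuned inertia. Section 2 describes the problem, the approach and the tools. Section 3 recalls the algorithm and proves the results. Section 4 applies them to the five variants in [1], and Section 5 concludes.

## 2. The Harker–Pang problem

### 2.1. Problem to be considered

Let $R,S,D$ be independent random real $N\times N$ matrices, with $S$ skew-symmetric and $D$ diagonal and positive. Put
$$M=RR^\top+S+D,\qquad L=\|M\|,\qquad \kappa=\lambda_{\min}(RR^\top+D)>0 .$$
Given a closed convex set $\mathcal K$, the problem is to find $x^\dagger\in\mathcal K$ such that $\langle Mx^\dagger,x-x^\dagger\rangle\ge0$ for all $x\in\mathcal K$. In [1], $\mathcal K$ is defined by linear inequalities with random nonnegative right-hand sides. When these are positive, the solution $x^\dagger=0$ is an interior point. Any instance with operator $Mx+\xi$ and an interior solution reduces to this case by translation.

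Let $\sigma_R^2$ and $\sigma_S^2$ be the variances of $R_{11}$ and $S_{12}$. The relevant scales are
$$g=\Big(\frac{\sigma_S^4N}{\sigma_R^2}\Big)^{1/3},\qquad \delta=\frac gL ,$$
and the spectrum of $M/g$ will be described by the region
$$\Omega=\Big\{x+iy:\ x\ge x_*,\ \ y^2\le \frac4x-\frac1{x^4}\Big\},\qquad x_*=4^{-1/3}.$$

### 2.2. A random matrix approach

A skew-symmetric term can speed up a dissipative evolution without changing its quadratic form. This is known for diffusions [17], and capturing the effect by a change of norm is the basic idea of hypocoercivity [24]. Our task is to quantify it for $M$.

When the two parts have comparable norms, a Wishart matrix plus an imaginary Wigner matrix is a model of chaotic scattering [14]. Hall and Ho [15] computed the Brown measure of a bounded self-adjoint element plus an imaginary semicircular element; see [7] for related boundaries. The map $\Phi$ and the condition $k<1$ used below are the hard-edge forms of theirs. These results concern the global distribution of eigenvalues. Here $\|S\|/\|RR^\top\|\to0$, the relevant eigenvalues are a vanishing fraction of the spectrum, and one outlier could change the convergence rate. Small *Hermitian* perturbations of a hard edge are studied in [11].

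We multiply $M/g-z$ on both sides by a weight that gives the skew part a norm of order one. The inequalities of [5, 8] then compare it with an operator on Fock space, which we factorize in the spirit of Lehner [18]. Our contributions are the following.

- We show that $\partial\Omega$ is the limiting boundary of the spectrum of $M/g$. In particular, the spectral gap is asymptotic to $4^{-1/3}g$ (Theorem 3.7).
- We prove a linear rate $1-cN^{-2/3}$ for self-adaptive GAME, including all five parameter choices in [1]. It is sharp for stepsizes of order $1/L$ (Theorem 3.9).
- For constant stepsizes we compute the rate to leading order, both for fixed inertia and for inertia $1-\Theta(N^{-1/3})$ (Theorem 3.10).
- We prove that every Krylov method needs at least order $N^{1/3}$ operator evaluations (Theorem 3.12).

### 2.3. Mathematical tools

We write "w.h.p." for "with probability tending to one as $N\to\infty$". Limits of random quantities are in probability. Positive constants $c,C$ may depend on the entry laws and on fixed parameters, but not on $N$ or the iteration number. Square roots have nonnegative real part, and $d(z)=\operatorname{dist}(z,[0,\infty))$.

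For an operator $Y$, put $s_{\min}(Y)=\|Y^{-1}\|^{-1}$, with value $0$ if $Y$ is not invertible. Then $\|Y\|$ and $s_{\min}(Y)$ are the largest and smallest moduli in the spectrum of the dilation $\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}$.

**Lemma 2.1** ([13, Theorem 1.2], [4]). *Let the entries of $R$, and those of $S$ above the diagonal, be i.i.d., bounded and centered. Let $\mathsf F_N$ be the empirical distribution function of the eigenvalues of $RR^\top/(\sigma_R^2N)$, and let $\mathsf F$ have density $\frac1{2\pi}\sqrt{(4-y)/y}$ on $(0,4)$. Then $\mathbb E\sup|\mathsf F_N-\mathsf F|\le CN^{-1/2}$. Moreover, $\|RR^\top\|/N\to4\sigma_R^2$, and $\|S\|\le C\sqrt N$ w.h.p.*

For bounded $D$ it follows that $L\sim4\sigma_R^2N$ and $\delta\asymp N^{-2/3}$. Since $\mathsf F(y)\ge c\sqrt y$ on $[0,4]$, it also follows that $\kappa$ is bounded in probability.

For a finite set $\mathcal E$, let $l_e$, $e\in\mathcal E$, be the creation operators on the Fock space $\bigoplus_{j\ge0}(\mathbb C^{\mathcal E})^{\otimes j}$. They raise the degree $j$ by one and satisfy $l_e^*l_{e'}=\mathbf 1_{e=e'}I$. The operators $l_e+l_e^*$ form a free semicircular family.

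**Lemma 2.2** ([5, Theorems 2.2 and 2.4]; the latter is from [8]). *Let $Z_0,Z_e$ be Hermitian $n\times n$ matrices. Let $\xi_e$ be independent real variables with mean zero, variance one and $|\xi_e|\le b$. Put*
$$\varsigma^2=\Big\|\sum_e Z_e^2\Big\|,\qquad v^2=\sup_{\|B\|_F=1}\sum_e|\operatorname{Tr}BZ_e|^2,\qquad r=b\max_e\|Z_e\|.$$
*With probability at least $1-(n+1)e^{-t}$, the Hausdorff distance between the spectra of $Z_0+\sum\xi_eZ_e$ and $Z_0\otimes I+\sum Z_e\otimes(l_e+l_e^*)$ is at most*
$$C\big((v\varsigma)^{1/2}(\log n)^{3/4}+vt^{1/2}+r^{1/3}\varsigma^{2/3}t^{2/3}+rt\big),$$
*where $C$ is universal.*

**Lemma 2.3** ([9] for (a); (b) and (c) are Bernstein's inequalities, see [6] for (c)).

*(a) Fix a cube in $\mathbb R^3$. If $P$ is a complex polynomial of degree at most two whose largest coefficient has modulus one, the part of the cube where $|P|\le t$ has volume at most $C\sqrt t$.*

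*(b) A polynomial of degree $n$ bounded by $1$ on $[-b,b]$ is bounded by $(2|t|/b)^n$ at real $t$ with $|t|\ge b$.*

*(c) An entire function $f$ of exponential type $\tau$ with $|f|\le1$ on $\mathbb R$ satisfies $|f^{(j)}|\le\tau^j$ on $\mathbb R$.*

## 3. Algorithm and convergence results

The following assumptions hold throughout.

**Assumption 1.** The variables $R_{ij}$, $S_{ij}$ $(i<j)$ and $D_{ii}$ are independent. Each of the three families has a common law with bounded support that does not depend on $N$. The variables $R_{11}$ and $S_{12}$ are centered with positive variance, $D_{11}>0$, and $S_{12}$ and $D_{11}$ have bounded densities.

**Assumption 2.** The set $\mathcal K$ is closed and convex, and contains the ball of radius $r_0\in(0,\infty]$ about the origin.

### 3.1. The algorithm

**Algorithm 1** (GAME [1], with constant inertial parameters). Choose $s_0,s_{-1}\in\mathbb R^N$, $\alpha,\beta\in[0,1]$, $\rho\in(0,1]$, $\mu\in(0,1)$, $\lambda_0>0$ and $\zeta_n\ge0$. For $n\ge0$:

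*Step 1.* Compute
$$\begin{aligned}
a_n&=s_n+\alpha(s_n-s_{n-1}),\qquad b_n=s_n+\beta(s_n-s_{n-1}),\\
c_n&=P_{\mathcal K}(b_n-\lambda_nMb_n),\\
s_{n+1}&=(1-\rho)a_n+\rho\big(c_n-\lambda_nM(c_n-b_n)\big).
\end{aligned}$$

*Step 2.* If $b_n=c_n$, stop, since $b_n$ is the solution. Otherwise set
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|b_n-c_n\|}{\|M(b_n-c_n)\|},\ \lambda_n+\zeta_n\Big\}.$$

Asymptotic statements refer to runs that do not stop. We put $\Delta=\max\{\|s_0\|,\|s_{-1}\|\}$ and
$$\theta=(1-\rho)\alpha+\rho\beta,\qquad h=\frac{\rho}{1-\theta},\qquad q=\frac\theta{1-\theta}-\beta ,$$
always assuming $\theta<1$. With
$$d_n=s_n-s_{n-1},\qquad r_n=b_n-c_n,\qquad v_n=r_n-\lambda_nMr_n,\qquad y_n=s_n+\tfrac\theta{1-\theta}d_n,$$
Step 1 gives
$$y_{n+1}=y_n-hv_n,\qquad d_{n+1}=\theta d_n-(1-\theta)hv_n,\qquad b_n=y_n-qd_n. \tag{1}$$

### 3.2. Spectral results

Write
$$X=\frac Mg=A+T,\qquad A=\frac{RR^\top+D}g,\qquad T=\frac Sg,\qquad \sigma=\frac{\sigma_S}g,\qquad \ell=\frac{4\sigma_R^2N}g .$$
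Thus $\sigma\asymp N^{-1/3}$, $\ell\asymp N^{2/3}$ and $2N\sigma^2=\sqrt\ell$. Let $\nu$ give mass $\sigma^2$ to each eigenvalue of $A$, and let $\nu_0$ have density $\sqrt{1-x/\ell}\,/(\pi\sqrt x)$ on $(0,\ell)$. Define
$$m(u)=\sigma^2\operatorname{Tr}(A+u)^{-1},\qquad k(u)=\sigma^2\operatorname{Tr}|A+u|^{-2}.$$

**Lemma 3.1.** *W.h.p., every $C^1$ function $\varphi$ on $[0,\infty)$ that vanishes at infinity satisfies*
$$\Big|\int\varphi\,d\nu-\int\varphi\,d\nu_0\Big|\le N^{-1/7}\int_0^\infty|\varphi'|. \tag{2}$$
*On this event, $m(s)\le2s^{-1/2}$ for $s\ge1$, and locally uniformly in $\operatorname{Re}w>0$,*
$$m(w^2)\to\frac1w,\qquad k(w^2)\to\frac1{2|w|^2\operatorname{Re}w}. \tag{3}$$

*Proof.* Adding $D$ moves each normalized eigenvalue in Lemma 2.1 by $O(1/N)$, and $\mathsf F$ is Hölder continuous with exponent $1/2$. Hence the distribution functions of $\nu$ and $\nu_0$ have expected uniform distance $O(\sigma^2N^{1/2})=O(N^{-1/6})$. Markov's inequality and integration by parts give (2).

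The other claims follow from (2), dominated convergence and the identity $\int_0^\infty\frac{dx}{\pi\sqrt x\,(x+w^2)}=\frac1w$. To evaluate the limit of $k$, divide the imaginary part of this identity by $-\operatorname{Im}w^2$, and extend to real $w$ by continuity. ∎

In Lemmas 3.2, 3.3 and 3.5 we condition on a matrix $A$ satisfying (2). All estimates are uniform over such matrices.

For $e=(i,j)$ with $i<j$, let $E_e$ have entry $\sigma$ at $(i,j)$, entry $-\sigma$ at $(j,i)$, and zeros elsewhere. Then $T=\sum\xi_eE_e$, with $\xi_e$ as in Lemma 2.2. Put
$$\Lambda=\sum_e E_e\otimes l_e,\qquad T_{\rm f}=\sum_e E_e\otimes(l_e+l_e^*)=\Lambda-\Lambda^* .$$
Identifying a matrix $B$ with $B\otimes I$, we have
$$\Lambda^*B\Lambda=\sum_eE_e^*BE_e=\sigma^2\big((\operatorname{Tr}B)I-B^\top\big). \tag{4}$$
In particular, $\|B\Lambda\|\le\sigma\|B\|_F$.

**Lemma 3.2.** *Let $Y_0$ and $W$ be fixed matrices, with $W$ real symmetric, $\|W\|\le1$ and $\sigma\|W\|_F\le a$, where $a\ge1$. For large $N$, with probability at least $1-N^{-10}$, the norms of $Y_0+WTW$ and $Y_0+WT_{\rm f}W$ differ by at most $aN^{-1/10}$. The same holds for $s_{\min}$.*

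*Proof.* Apply Lemma 2.2 to the dilations, with $t=20\log N$. By (4), $\varsigma\le a$. The matrices $E_e$ are orthogonal in the Frobenius inner product and have Frobenius norm $\sqrt2\sigma$, so $v,r\le C\sigma$. The resulting error is at most $CaN^{-1/9}\log N$. ∎

We first treat points far from the positive axis. Put $V_z=|A-z|^{-1/2}$.

**Lemma 3.3.** *W.h.p.,*
$$\|V_zTV_z\|\le\frac{6|z|^{1/4}}{d(z)}\qquad\text{whenever } d(z)\ge1. \tag{5}$$
*On this event, $\|(X-z)^{-1}\|\le2/d(z)$ whenever $d(z)\ge12|z|^{1/4}>0$. Every eigenvalue $z=x+iy$ of $X$ satisfies*
$$x>0,\qquad |y|\le12|z|^{1/4}\le C(1+x)^{1/4}. \tag{6}$$

*Proof.* For $t\ge0$ we have $t+|z|\le|t-z|+2|z|\le3|t-z||z|/d(z)$. Hence $W=d(z)^{1/2}V_z$ satisfies $\|W\|\le1$ and
$$\sigma^2\|W\|_F^2\le3|z|\,m(|z|)\le6|z|^{1/2}.$$
By (4), $\|WT_{\rm f}W\|\le2\sigma\|W\|_F$. Lemma 3.2 therefore gives (5) at each fixed $z$, with $5$ in place of $6$.

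Take a union bound over a $\frac1{100}$-net of $\{d(z)\ge1,\ |z|\le N^3\}$ with $O(N^6)$ points. Passing to the nearest net point changes each $|t-z|$, $t\ge0$, by a factor of at most $1.01$. This proves (5) for $|z|\le N^3$. For larger $|z|$, use $\|T\|\le CN\sigma\le N^{3/4}$.

The matrix $V_z(A-z)V_z$ is unitary. So $V_z(X-z)V_z$ has an inverse of norm at most $2$ when the right side of (5) is at most $1/2$. This gives the resolvent bound, because $d(z)\ge12|z|^{1/4}>0$ implies $d(z)\ge1$. Finally, $A\succ0$ gives $x>0$ for every eigenvalue, and then $d(z)=|y|$. ∎

The region $\Omega$ comes from the map $\Phi(w)=w^{-1}-w^2$ on $U=\{w:2|w|^2\operatorname{Re}w>1\}$.

**Lemma 3.4.** *We have $\Phi(\partial U)=\partial\Omega$. Every compact subset of $\mathbb C\setminus\Omega$ is the image of a compact subset of $U$.*

*Proof.* If $w=w_1+iw_2\in\partial U$, then $0<w_1\le2^{-1/3}$ and $w^{-1}=2w_1\bar w$. Thus $\Phi(w)=x+iy$ with $x=1/(2w_1)$ and $y=-4w_1w_2$. Hence
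$$y^2=8w_1-16w_1^4=4x^{-1}-x^{-4},$$
and all of $\partial\Omega$ is obtained.

The map $\Phi$ is open on $U$ and proper on $\overline U$. So $\Phi(U)\setminus\Omega=\Phi(\overline U)\setminus\Omega$ is both open and closed in the connected set $\mathbb C\setminus\Omega$. It contains $\Phi(1)=0$, and hence equals $\mathbb C\setminus\Omega$. The preimage in $\overline U$ of a compact subset is compact and misses $\partial U$. ∎

From now on let
$$W=(A+I)^{-1/2},\qquad Y(z)=W(X-z)W,\qquad Y_{\rm f}(z)=W(A+T_{\rm f}-z)W .$$
Lemma 3.2 applies with $a=\sqrt2$. The next lemma shows that $\|Y(z)^{-1}\|$ jumps from a constant to a power of $N$ at $\partial\Omega$.

**Lemma 3.5.**

*(i) For each compact $Z\subset\mathbb C\setminus\Omega$ there is $C$ such that $\sup_{z\in Z}\|Y(z)^{-1}\|\le C$ w.h.p.*

*(ii) For each $z_0\in\partial\Omega$ there are points $z_N\to z_0$, depending only on $A$, such that $s_{\min}(Y(z_N))\le CN^{-1/10}$ w.h.p.*

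*Proof.* Let $w$ range over a compact subset of the open right half-plane. Put $u=w^2$, $G=(A+u)^{-1}$ and $\Phi_N(w)=m(u)-u$. By (4),
$$(I-\Lambda^*G)\,G^{-1}(I+G\Lambda)=A+T_{\rm f}-\Phi_N(w)+\sigma^2G .$$
Multiplying by $W$ on both sides gives
$$Y_{\rm f}(\Phi_N(w))=(I-Q_-^*)\,J\,(I+Q_+)-\sigma^2WGW, \tag{7}$$
where
$$Q_+=W^{-1}G\Lambda W,\qquad Q_-=W^{-1}G^*\Lambda W,\qquad J=(A+u)(A+I)^{-1}.$$
The norms of $G$, $J$ and $J^{-1}$ are bounded. By (4),
$$\|G\Lambda\|^2\le k(u),\qquad \|W^{-1}G\Lambda\|^2\le\sigma^2\operatorname{Tr}\big((A+I)|G|^2\big)\le Cm(1)\le C .$$
The same bounds hold with $G^*$ in place of $G$. Since $Q_+^j=W^{-1}(G\Lambda)^jW$, and likewise for $Q_-$,
$$\|Q_\pm^j\|\le Ck(u)^{(j-1)/2}\qquad(j\ge1). \tag{8}$$

(i) By Lemma 3.4 we may restrict $w$ to a compact subset of $U$. There $k(u)\le1-c$ and $\Phi_N\to\Phi$ uniformly, by (3). By (8) and the Neumann series, all three factors in (7) have bounded inverses. The maps $Y_{\rm f}$ and $Y$ are $1$-Lipschitz in $z$, so $s_{\min}(Y_{\rm f}(z))\ge c$ on $Z$. Now apply Lemma 3.2 on a fixed, sufficiently fine net of $Z$.

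(ii) Write $z_0=\Phi(w_0)$ with $w_0\in\partial U$. At $w=tw_0$, $t>0$, the limit of $k$ in (3) is $t^{-3}$. By the intermediate value theorem there are $w_N\to w_0$ with $k(w_N^2)=1$. Put $z_N=\Phi_N(w_N)$, and let $B=G\Lambda$ at $w=w_N$. Then (4) gives $B^*B=I-\sigma^2|G|^2$.

Take a unit vector $\psi_0$ of Fock degree zero, let $n=\lfloor\sigma^{-2}\rfloor$, and put $\psi=\sum_{j=1}^n(-B)^j\psi_0$. The summands are orthogonal and have squared norms at least $(1-C\sigma^2)^n\ge c$. Hence $\|W^{-1}\psi\|\ge\|\psi\|\ge c/\sigma$. On the other hand,
$$(I+Q_+)W^{-1}\psi=W^{-1}(I+B)\psi=W^{-1}B\big((-B)^n\psi_0-\psi_0\big)$$
has bounded norm. By (7), $s_{\min}(Y_{\rm f}(z_N))\le C\sigma$. Lemma 3.2 finishes the proof. ∎

For a non-normal matrix, a large resolvent does not by itself give a nearby eigenvalue. We also need the following unconditional estimate.

**Lemma 3.6.** *Uniformly in $z\in\mathbb C$, $\ \mathbb E\log^+\|Y(z)^{-1}\|\le C\log N$.*

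*Proof.* The principal minors of $M-gz$ are nonzero polynomials in the $D_{ii}$, so they are almost surely nonzero. Fix $i<j$. By the Schur complement formula, the $\{i,j\}$ block of $(M-gz)^{-1}$ is the inverse of
$$\begin{pmatrix}a+D_{ii}&b+S_{ij}\\ b'-S_{ij}&a'+D_{jj}\end{pmatrix},$$
where $a,a',b,b'$ are independent of $(D_{ii},D_{jj},S_{ij})$. The determinant is the polynomial
$$P=D_{ii}D_{jj}+S_{ij}^2+a'D_{ii}+aD_{jj}+(b-b')S_{ij}+aa'-bb' .$$
Let $K\ge1$ be the largest modulus of its coefficients. Then $|a|,|a'|,|b-b'|\le K$ and $|bb'|\le2K^2$, so $|b|,|b'|\le3K$. The entries of the inverse are therefore at most $CK/|P|$ in modulus.

By Lemma 2.3(a) and the bounded densities, each entry exceeds $t$ with probability at most $Ct^{-1/2}$. Hence $\mathbb P(\|(M-gz)^{-1}\|>t)\le CN^{5/2}t^{-1/2}$. Integrate this bound and use $\|Y(z)^{-1}\|\le CN^2\|(M-gz)^{-1}\|$. ∎

**Theorem 3.7.**

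*(i) For each compact $Z\subset\mathbb C\setminus\Omega$ there is $C$ such that, w.h.p., $X=M/g$ has no eigenvalue in $Z$ and $\sup_{z\in Z}\|(X-z)^{-1}\|\le C$.*

*(ii) For each $z_0\in\partial\Omega$ and $r>0$, w.h.p. $X$ has an eigenvalue within distance $r$ of $z_0$.*

*(iii) We have*
$$\min_{z\in\operatorname{sp}M}\operatorname{Re}z=(1+o(1))\Big(\frac{\sigma_S^4N}{4\sigma_R^2}\Big)^{1/3}.$$

*Proof.* Part (i) follows from Lemma 3.5(i), because $(X-z)^{-1}=WY(z)^{-1}W$.

For (ii), put $\phi(z)=\log^+\|Y(z)^{-1}\|$ and fix $K>0$. By Lemma 3.6 and Markov's inequality, with probability at least $1-C/K$,
$$\frac4{\pi r^2}\int_{|z-z_0|<r}\phi\le K\log N .$$
Suppose that this holds and that the disc $|z-z_0|<r$ contains no eigenvalue. Then $\phi$ is nonnegative and subharmonic there, so $\phi\le K\log N$ on $|z-z_0|<r/2$.

The curve $\partial\Omega$ is smooth. Choose an open disc outside $\Omega$, with centre $z_1$ and radius $r_1<r/8$, that touches $\partial\Omega$ at $z_0$. For fixed $t\in(0,1)$, Lemma 3.5(i) gives $\phi\le C_t$ on $|z-z_1|\le tr_1$ w.h.p. Apply the three circles theorem with radii $tr_1$ and $2r_1$. Since $|z_N-z_1|\to r_1$,
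$$\phi(z_N)\le C_t+\frac{\log(1/t)+o(1)}{\log(2/t)}\,K\log N .$$
For $t$ close to $1$ and large $N$, this is less than $\frac1{20}\log N$, which contradicts Lemma 3.5(ii). So the probability of finding no eigenvalue has upper limit at most $C/K$. Since $K$ is arbitrary, (ii) follows.

By (6), eigenvalues of $X$ with real part at most $x_*-\epsilon$ would lie in a fixed compact set outside $\Omega$. Thus (i) and (ii), with $z_0=x_*$, give (iii). ∎

### 3.3. Linear convergence results

We first show that a small change of inner product raises the modulus of strong monotonicity to order $N^{1/3}$. The proof is the Plancherel argument from the Gearhart–Prüss theorem.

**Lemma 3.8.** *W.h.p. there is a real symmetric matrix $B$ with $0\preceq B\preceq I$ such that $\langle BMx,x\rangle\ge cg\|x\|^2$ for all $x\in\mathbb R^N$.*

*Proof.* The matrix $B_0=\int_0^\infty e^{-tX^\top}e^{-tX}dt$ satisfies $B_0X+X^\top B_0=I$. By Lemma 3.3 and Theorem 3.7(i), w.h.p. $\|(X+is)^{-1}\|\le C$ for all real $s$. Also,
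$$(X+is)^{-1}=\big(I+(X+is)^{-1}\big)(X+1+is)^{-1}.$$
Using Plancherel's identity twice, and $\|e^{-tX}\|\le1$, we get
$$\langle B_0x,x\rangle=\frac1{2\pi}\int_{\mathbb R}\|(X+is)^{-1}x\|^2ds\le(1+C)^2\int_0^\infty e^{-2t}\|e^{-tX}x\|^2dt\le(1+C)^2\|x\|^2 .$$
Take $B=B_0/(1+C)^2$. ∎

**Theorem 3.9.** *Fix $C_1\ge1$ and parameters $\alpha,\beta,\rho,\mu$ such that*
$$(1+\mu)(1+2|q|)\,h<2. \tag{9}$$
*W.h.p. the following hold for Algorithm 1, for every $\mathcal K$ and every $\lambda_0\ge\mu/L$.*

*(i) If $\zeta_n\to0$, then $\limsup_n\|s_n\|^{1/n}\le1-cN^{-2/3}$ for all starting points.*

*(ii) If $\lambda_0+\sum_n\zeta_n\le C_1/L$, then for all starting points and all $n$,*
$$\|s_n\|\le C\Delta\exp\big(-c\min\{1,r_0/\Delta\}\,nN^{-2/3}\big).$$

*(iii) Under the hypothesis of (ii), there are starting points with arbitrarily small $\Delta>0$ such that $\|s_n\|\ge\frac14\Delta\exp(-CnN^{-2/3})$ for all $n$.*

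*Proof.* Choose $\mu<\mu_1<\mu_2<1$ and $\epsilon>0$ with $(1+\mu_2)(1+2|q|+\epsilon)h<2$. Choose $\tau_0\in(0,1]$ with $\mu_1\sqrt{1+\tau_0}\le\mu_2$. For $0\le\tau\le\tau_0$, with $B$ from Lemma 3.8, define
$$\langle x,y\rangle_\tau=\langle(I+\tau B)x,y\rangle,\qquad H_n=\|y_n\|_\tau^2+\frac{|q|+\epsilon}{1-\theta}\|d_n\|_\tau^2 .$$
By (1), Young's inequality and convexity,
$$\begin{aligned}
\|y_{n+1}\|_\tau^2&\le\|y_n\|_\tau^2-2h\langle v_n,b_n\rangle_\tau+|q|\|d_n\|_\tau^2+(1+|q|)h^2\|v_n\|_\tau^2,\\
\|d_{n+1}\|_\tau^2&\le\theta\|d_n\|_\tau^2+(1-\theta)h^2\|v_n\|_\tau^2 .
\end{aligned}$$
Therefore
$$H_{n+1}\le H_n-2h\langle v_n,b_n\rangle_\tau-\epsilon\|d_n\|_\tau^2+(1+2|q|+\epsilon)h^2\|v_n\|_\tau^2. \tag{10}$$

Call step $n$ *good* if $\lambda_n\|Mr_n\|\le\mu_1\|r_n\|$, and *bad* otherwise. At a good step, $\|v_n-r_n\|_\tau\le\mu_2\|r_n\|_\tau$. Hence $(1-\mu_2)\|r_n\|_\tau\le\|v_n\|_\tau\le(1+\mu_2)\|r_n\|_\tau$, and
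$$2\langle v_n,r_n\rangle_\tau\ge\|v_n\|_\tau^2+(1-\mu_2^2)\|r_n\|_\tau^2\ge\frac2{1+\mu_2}\|v_n\|_\tau^2 .$$

Next, $v_n=\lambda_nMc_n+p_n$, where $p_n=b_n-\lambda_nMb_n-c_n$ is normal to $\mathcal K$ at $c_n$. Assumption 2 gives $\langle p_n,c_n\rangle\ge r_0\|p_n\|$, with $p_n=0$ if $r_0=\infty$. So $\langle p_n,c_n\rangle_\tau\ge0$ whenever $\tau\|c_n\|\le r_0$. Since $\lambda_n\ge\mu/L$ by induction, in that case
$$\langle v_n,c_n\rangle_\tau\ge\mu(\kappa/L+c\tau\delta)\|c_n\|^2 .$$
Insert both estimates in (10), using $b_n=r_n+c_n$. At a good step we also have $H_n\le C(\|c_n\|^2+\|v_n\|^2+\|d_n\|^2)$. It follows that
$$H_{n+1}\le\big(1-c(\kappa/L+\tau\delta)\big)H_n\quad\text{if step $n$ is good and }\tau\|c_n\|\le r_0. \tag{11}$$

At every step $\|c_n\|\le(1+\lambda_nL)\|b_n\|$, so $H_{n+1}\le C(1+\lambda_nL)^4H_n$. A bad step has $\lambda_{n+1}\le(\mu/\mu_1)\lambda_n$, and every step has $\lambda_{n+1}\le(1+L\zeta_n/\mu)\lambda_n$. The number of bad steps before time $n$ is thus at most
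$$C\Big(\log(\lambda_0L/\mu)+L\sum_{j<n}\zeta_j\Big). \tag{12}$$

(i) For fixed $N$, the quantity (12) is $o(n)$, and $\lambda_n\le\max\{\lambda_0,\mu/\kappa\}$. The bad steps therefore contribute a factor $e^{o(n)}$. With $\tau=0$, (11) shows that $H_n\to0$, and so $c_n\to0$. Then (11) applies with $\tau=\tau_0$ at all late good steps, which proves (i).

(ii) Now both (12) and $\lambda_nL$ are bounded by constants. Taking $\tau=0$ gives $\|c_n\|\le C\Delta$ for all $n$. Apply (11) again with $\tau=\min\{\tau_0,r_0/(C\Delta)\}$.

(iii) By Theorem 3.7(ii), $M$ has an eigenvalue of modulus at most $g$. Let $f$ be a corresponding unit left eigenvector, and write $\hat x=f^*x$. Choose $s_0=s_{-1}$ parallel to the longer of $\operatorname{Re}f$ and $\operatorname{Im}f$, so that $|\hat s_0|\ge\Delta/\sqrt2$. For small $\Delta$ the projection is never active, by (ii). Then $v_n=\lambda_nM(I-\lambda_nM)b_n$, so $|\hat v_n|\le C\delta|\hat b_n|$.

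Suppose that $|\hat d_n|\le\frac{1-\theta}2|\hat y_n|$, as is true for $n=0$. For large $N$, (1) gives
$$|\hat y_{n+1}|\ge(1-C\delta)|\hat y_n|,\qquad|\hat d_{n+1}|\le\Big(\theta\,\frac{1-\theta}2+C\delta\Big)|\hat y_n|\le\frac{1-\theta}2|\hat y_{n+1}| .$$
By induction, both $|\hat s_n|$ and $|\hat b_n|$ are at least $\frac12|\hat y_n|\ge\frac12(1-C\delta)^n|\hat s_0|$. So the method never stops, and (iii) follows. ∎

We now replace Step 2 by a constant stepsize $\lambda=\omega/L$, where $0<\omega<1$. Near the solution the projection is inactive, and the map $(s_n,s_{n-1})\mapsto(s_{n+1},s_n)$ is linear. Denote its spectral radius by $\operatorname{rad}$. For $\gamma>0$ put
$$\Gamma(\gamma)=\gamma-\max_{z\in\Omega}\operatorname{Re}\sqrt{\gamma^2-z}.$$
The function being maximized is nondecreasing in $|\operatorname{Im}z|$ and tends to zero at infinity in $\Omega$. Its maximum is therefore attained on $\partial\Omega$.

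**Theorem 3.10.** *Fix $\rho\in(0,1]$ and $\omega\in(0,1)$, and put $\eta=\sqrt{\rho\omega\delta}\asymp N^{-1/3}$.*

*(i) If $\alpha,\beta$ are fixed and $\theta<1$, then*
$$\operatorname{rad}=1-\big(4^{-1/3}+o(1)\big)\frac{\rho\,\omega}{1-\theta}\,\delta .$$

*(ii) If $\alpha,\beta\in[0,1]$ are chosen so that $\theta=1-2\gamma\eta$, with $\gamma>0$ fixed, then*
$$\operatorname{rad}=1-(\Gamma(\gamma)+o(1))\,\eta .$$
*The number $\Gamma(\gamma)$ has the sign of $\gamma^2-12\cdot5^{-5/3}$. In particular, the solution is w.h.p. unstable when $\gamma^2<12\cdot5^{-5/3}$.*

*(iii) In the setting of (ii), let $0<\Gamma'<\Gamma(\gamma)$. W.h.p.,*
$$\|s_n\|\le CN\Delta\,e^{-\Gamma'\eta n}\qquad\text{for all } n,\text{ whenever }\Delta\le cr_0/N .$$

*Proof.* By (1), the eigenvalues of the linear map are the roots of
$$p_\chi(t)=(t-1)(t-\theta)+\chi\big((1+\beta)t-\beta\big),\qquad \chi=\eta^2z(1-\omega\delta z), \tag{13}$$
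as $z$ ranges over $\operatorname{sp}X$. For small fixed $\epsilon$ and large fixed $r$, let $\mathcal R=\mathcal R_1\cup\mathcal R_2$, where
$$\begin{aligned}
\mathcal R_1&=\{z:\operatorname{dist}(z,\Omega)\le\epsilon,\ \operatorname{Re}z\le r\},\\
\mathcal R_2&=\{x+iy:r\le x\le\delta^{-1}+1,\ |y|\le13x^{1/4}\}.
\end{aligned}$$
By Lemma 3.3, Theorem 3.7(i) and $\|X\|=\delta^{-1}$, w.h.p. the spectrum of $X$ lies inside $\mathcal R$ and its resolvent is bounded by a constant on $\partial\mathcal R$. On $\mathcal R$ we have $|z|\le C\operatorname{Re}z$ and $|\chi|\asymp\delta|z|$, and $\chi$ is within $o(1)$ of $[0,1/4]$.

(i) For real $\chi\in(0,1/4]$ we have $p_\chi(1)>0$, $p_\chi(-1)>0$ and $|p_\chi(0)|<1$. So both roots lie in the open unit disc. By compactness, the roots stay a fixed distance inside the disc when $z\in\mathcal R$ and $\delta|z|$ is bounded below.

For small $\delta|z|$, the roots are $\theta+O(|\chi|)$ and $1-\chi/(1-\theta)+O(|\chi|^2)$. The second has modulus
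$$1-h\omega\delta\,(\operatorname{Re}z)\big(1+O(\delta|z|)\big).$$
Theorem 3.7(iii) now gives (i).

(ii) Substituting $t=1+\eta s$ in (13) gives
$$s^2+2\gamma s+z(1-\omega\delta z)\big(1+(1+\beta)\eta s\big)=0 .$$
Uniformly on $\mathcal R_1$, the largest modulus of a root of $p_\chi$ is therefore
$$1-\eta\big(\gamma-\operatorname{Re}\sqrt{\gamma^2-z}+o(1)\big). \tag{14}$$

On $\mathcal R_2$, put $\chi_0=\operatorname{Re}\chi$. For large $N$,
$$c\eta^2x\le\chi_0\le0.3,\qquad|\operatorname{Im}\chi|\le C\eta^2x^{1/4},$$
with constants independent of $r$. If $r$ is large, then $1-\theta\le\frac12\sqrt{\chi_0}$. The discriminant of $p_{\chi_0}$ then satisfies
$$\big(1-\theta+(1+\beta)\chi_0\big)^2-4\chi_0\le-\chi_0 .$$
So its roots $t_0,\bar t_0$ are at least $\sqrt{\chi_0}$ apart and have modulus $\sqrt{\theta-\beta\chi_0}\le1-\gamma\eta$.

A root $t$ of $p_\chi$ is bounded, and so $|t-t_0||t-\bar t_0|=|p_{\chi_0}(t)|\le C|\operatorname{Im}\chi|$. One of the two factors is at least $\frac12\sqrt{\chi_0}$. Hence
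$$|t|\le1-\gamma\eta+C|\operatorname{Im}\chi|/\sqrt{\chi_0}\le1-\eta\big(\gamma-Cr^{-1/4}\big). \tag{15}$$
Letting $\epsilon\to0$ and $r\to\infty$ in (14) and (15) gives the upper bound on $\operatorname{rad}$. For the lower bound, use (14) and Theorem 3.7(ii) at a point of $\partial\Omega$ where the maximum defining $\Gamma$ is attained.

For $x>0$, the number $\gamma-\operatorname{Re}\sqrt{\gamma^2-x-iy}$ has the sign of $4\gamma^2x-y^2$. Moreover,
$$\max_\Omega\frac{y^2}{4x}=\max_{x\ge x_*}\Big(\frac1{x^2}-\frac1{4x^5}\Big)=12\cdot5^{-5/3},$$
with the maximum at $x^3=5/8$. This gives the sign of $\Gamma$.

(iii) Fix $\Gamma''\in(\Gamma',\Gamma(\gamma))$, and let $\mathcal C(z)$ be the companion matrix of (13). By (14) and (15), for suitable $\epsilon$ and $r$ its eigenvalues have modulus at most $e^{-\Gamma''\eta}$ throughout $\mathcal R$. Its Schur form gives $\|\mathcal C(z)^n\|\le C(n+1)e^{-\Gamma''\eta n}$. The $n$th power of the linear map is
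$$\frac1{2\pi i}\oint_{\partial\mathcal R}\mathcal C(z)^n\otimes(z-X)^{-1}dz .$$
The contour has length $O(\delta^{-1})$. So this power has norm at most $C\delta^{-1}\eta^{-1}e^{-\Gamma'\eta n}\le CNe^{-\Gamma'\eta n}$. If $\Delta\le cr_0/N$, the linear iteration satisfies $\|b_n-\lambda Mb_n\|\le r_0$ for all $n$. It therefore coincides with the projected iteration. ∎

**Remark 1 (Inertia and relaxation).** In both regimes, $\alpha$ and $\beta$ enter the leading term only through $\theta$. Two distinct inertial parameters thus give the same leading rate as $\alpha=\beta=\theta$. For given $\theta$ in (i), or given stable $\gamma$ in (ii), the best relaxation is $\rho=1$.

### 3.4. A lower bound for Krylov methods

Let $\mathcal K=\mathbb R^N$. A Krylov method is one whose output after $n$ operator evaluations is $p(M)s_0$, where $\deg p\le n$ and $p(0)=1$. The polynomial may depend on $M$ and $s_0$. This includes GMRES, and Algorithm 1 with $s_{-1}=s_0$ under any rule for its parameters and stepsizes. We first show that the spectrum has no large holes along the real axis.

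**Lemma 3.11.** *There is a constant $K$ such that, w.h.p., every $t\in[0,\sqrt\ell/2]$ satisfies $|\sqrt z-t|\le K$ for some $z\in\operatorname{sp}X$.*

*Proof.* Work on the event where (2) and (5) hold. Let $x_0$ be a large constant, and let $z=x+iy$ with $x_0\le x\le\ell/4$ and $\sqrt x\le y\le x$. The density of $\nu_0$ is at most $1/(\pi\sqrt t)$ everywhere and at least $1/(2\pi\sqrt x)$ on $[x-y,x+y]$. Hence (2) gives
$$\tfrac14-o(1)\le\sqrt x\,\sigma^2\operatorname{Im}\operatorname{Tr}(A-z)^{-1}\le1+o(1),\qquad\sigma^2\operatorname{Tr}V_z^2\le Cx^{-1/2}\log x .$$
By (5), $\|V_zTV_z\|\le7x^{-1/4}\le\frac12$. Since $V_z(A-z)V_z$ is unitary,
$$\sigma^2\big|\operatorname{Tr}(X-z)^{-1}-\operatorname{Tr}(A-z)^{-1}\big|\le2\|V_zTV_z\|\,\sigma^2\operatorname{Tr}V_z^2\le Cx^{-3/4}\log x .$$
For large $x_0$, the function $\mathcal I(y)=\sqrt x\,\sigma^2\operatorname{Im}\operatorname{Tr}(X-x-iy)^{-1}$ therefore satisfies
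$$\tfrac16\le \mathcal I(y)\le2\qquad(\sqrt x\le y\le x). \tag{16}$$

The eigenvalues $z_j$ of $X$ are symmetric under conjugation, so
$$\mathcal I(y)=\sqrt x\,\sigma^2\,y\sum_j\operatorname{Re}\frac1{(z_j-x)^2+y^2}.$$
Suppose that $u_j=|\operatorname{Re}z_j-x|\ge400\sqrt x$ for all $j$. By (6), $|\operatorname{Im}z_j|\le C\sqrt{u_j}\le u_j/10$ when $x_0$ is large. For $y\le40\sqrt x$, the $j$th denominator is then $u_j^2(1+\epsilon_j)$ with $|\epsilon_j|\le0.22$. So the $j$th summand lies between $0.8u_j^{-2}$ and $1.3u_j^{-2}$. This gives $\mathcal I(40\sqrt x)\ge24\,\mathcal I(\sqrt x)$, contradicting (16).

Thus some $u_j<400\sqrt x$. By (6), $|z_j-x|\le C\sqrt x$, and so $|\sqrt{z_j}-\sqrt x|\le C$. Enlarging the constant covers $0\le t\le\sqrt{x_0}$. ∎

**Theorem 3.12.** *There is $c>0$ such that, w.h.p., every polynomial $p$ with $p(0)=1$ and $\deg p\le cN^{1/3}$ satisfies*
$$\|p(M)\|\ge\max_{z\in\operatorname{sp}M}|p(z)|\ge\tfrac12 .$$
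*If $s_0$ is uniform on the unit sphere and independent of $M$, then w.h.p. $\|p(M)s_0\|>N^{-2}$ for all these polynomials simultaneously.*

*Proof.* After rescaling $p$, we may work with $X$. Let $b=\sqrt\ell/6$ and $n=\lfloor b/(16K)\rfloor\asymp N^{1/3}$, and suppose that $\deg p\le n$. Define
$$f(t)=p(t^2)\Big(\frac{\sin(t/b)}{t/b}\Big)^{4n},\qquad f_*=\sup_{\mathbb R}|f|\ge1 .$$
This function is even, bounded on $\mathbb R$, and of exponential type $\tau=4n/b\le1/(4K)$.

On $[-b,b]$ we have $|p(t^2)|\le f_*(\sin1)^{-4n}$. By Lemma 2.3(b), for $|t|\ge3b$,
$$|f(t)|\le f_*\Big(\frac{2b}{|t|\sin^21}\Big)^{2n}\le0.95f_* .$$
Hence $|f(t_0)|=f_*$ for some $t_0\in[0,3b]$. Lemma 3.11 gives an eigenvalue $z$ with $|\sqrt z-t_0|\le K$. By Taylor's formula and Lemma 2.3(c), $|f(\sqrt z)|\ge(2-e^{\tau K})f_*$. Since $|\sin u|\le|u|e^{|\operatorname{Im}u|}$, we conclude that
$$|p(z)|\ge(2-e^{\tau K})e^{-\tau K}\ge2e^{-1/4}-1>\tfrac12 .$$

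For the last claim, choose a unit left eigenvector $f_j$ for each eigenvalue $z_j$. Conditionally on $M$, the probability that $|f_j^*s_0|\le2N^{-2}$ is at most $CN^{-3/2}$. So w.h.p. this happens for no $j$. Now use $\|p(X)s_0\|\ge|p(z_j)|\,|f_j^*s_0|$. ∎

Thus every Krylov method needs at least $cN^{1/3}$ evaluations to reach relative error $N^{-2}$. By Theorem 3.10(iii), tuned GAME needs $O(N^{1/3}\log N)$. The optimal exponent is therefore $1/3$.

## 4. Comparison of algorithms

The numbers in this section are evaluations of our formulas, not simulations. Experiment 4.1 of [1] uses $\mu=0.4$, $\lambda_0=0.01$, $\zeta_n=1/(10n+9)$ and the parameters below. The last column is $(1-\theta)/\rho$. By Theorem 3.10(i), it is the limiting number of iterations per digit relative to the plain method EM, at equal constant stepsize.

| Method | $\rho$ | $\alpha$ | $\beta$ | Left side of (9) | Relative count |
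|---|---|---|---|---|---|
| EM | 1 | 0 | 0 | 1.400 | 1.00 |
| REM | 0.6 | 0 | 0 | 0.840 | 1.67 |
| IREM | 0.6 | 0 | 0.2 | 1.076 | 1.47 |
| DIEM | 1 | 0.5 | 0.2 | 1.925 | 0.80 |
| GAME | 0.6 | 0.5 | 0.2 | 1.904 | 1.13 |

All five choices satisfy (9), so Theorem 3.9(i) covers them with the stepsize rule used in [1].

For $N=50$, [1] reports 861 iterations for EM and 90 for GAME. Those runs use adaptive steps, small dimensions and unspecified entry laws, so our results do not contradict them. Under Assumption 1, however, no such advantage appears in the local rate at equal constant stepsize when $N$ is large.

A gain in the exponent requires $\theta\to1$. Numerically, $\Gamma$ has maximum about $0.161$, near $\gamma=1.67$, and the stability threshold is $\gamma\approx0.906$. For example, let the entries of $R$ and $S$ be uniform on $[-5,5]$, and let $\omega=0.4$ and $\rho=1$. Asymptotically, reducing the error by a factor $e$ takes about $65N^{2/3}$ iterations without inertia and about $40N^{1/3}$ with the best inertia.

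If $S$ is deleted, $\kappa$ becomes an eigenvalue of $M$. By (13), the count with fixed parameters is then at least of order $N$. The skew-symmetric term therefore makes this test problem easier, although its norm is only $O(N^{-1/2})$ times that of $M$.

## 5. Conclusion

We located the slow part of the spectrum of the random Harker–Pang matrix and used it to determine how inertial extragradient methods scale with the dimension. Fixed inertia gives the exponent $2/3$. Tuned inertia gives $1/3$, which is optimal among Krylov methods. The second inertial parameter has no effect at leading order.

The results concern interior solutions. The accelerated rate is local when constraints are present, and the lower bound of order $N^{2/3}$ is proved for stepsizes of order $1/L$. Solutions with active constraints, and lower bounds for methods that also apply $M^\top$, are not covered.

## References

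[1] M. Adegoke, L. O. Jolaoso, M. Oduwole, A robust regularized extreme learning machine for regression problems based on self-adaptive accelerated extra-gradient algorithm, arXiv:2401.15425.

[2] W. Azizian, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games, AISTATS, 2020.

[3] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, AISTATS, 2020.

[4] Z. Bai, J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[5] A. S. Bandeira, G. Cipolloni, D. Schröder, R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.

[6] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[7] P. Bousseyroux, M. Potters, Spectral boundaries of deterministic matrices deformed by rotationally invariant random non-Hermitian ensembles, arXiv:2602.16878.

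[8] T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, arXiv:2201.05142.

[9] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001).

[10] Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017).

[11] T. Claeys, A. Doeraene, Gaussian perturbations of hard edge random matrix ensembles, arXiv:1601.00511.

[12] C. Domingo-Enrich, F. Pedregosa, D. Scieur, Average-case acceleration for bilinear games and normal matrices, ICLR, 2021.

[13] F. Götze, A. Tikhomirov, The rate of convergence of spectra of sample covariance matrices, arXiv:0712.3725.

[14] F. Haake, F. Izrailev, N. Lehmann, D. Saher, H.-J. Sommers, Statistics of complex levels of random matrices for decaying systems, Z. Phys. B 88 (1992).

[15] B. C. Hall, C.-W. Ho, The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element, Lett. Math. Phys. 112 (2022).

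[16] P. T. Harker, J.-S. Pang, A damped-Newton method for the linear complementarity problem, Lectures in Applied Mathematics 26, AMS, 1990.

[17] C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu, Accelerating Gaussian diffusions, Ann. Appl. Probab. 3 (1993).

[18] F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999).

[19] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020).

[20] T. A. Manteuffel, The Tchebychev iteration for nonsymmetric linear systems, Numer. Math. 28 (1977).

[21] H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.

[22] L. Shen, F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662.

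[23] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000).

[24] C. Villani, Hypocoercivity, Mem. Amer. Math. Soc. 202 (2009).

[25] Z. Wang, Z. Lei, X. Long, Z. Chen, Tseng splitting method with double inertial steps for solving monotone inclusion problems, arXiv:2209.11989.
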